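\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\be}{\boldsymbol{B}}
\newcommand{\nw}{\mathcal{N}}
\newcommand{\inr}{\mathcal{I}}
\newcommand{\onr}{\mathcal{O}}
\newcommand{\aux}{\mathcal{A}}
\newcommand{\wt}{\mathcal{W}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\head}{\mathit{head}}
\newcommand{\slot}{\mathit{slot}}
\newcommand{\inp}{\mathit{in}}

\begin{document}

\title{Positive Neural Networks in Discrete Time Need Arbitrarily Deep
Nesting of Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Ameloot and Van den Bussche implement every monotone-regular behavior by a
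positive neural network that copies the loops of an automaton.
We show that in their model, where time is discrete and networks start out
silent, these loops cannot in general be untangled.
We measure the nesting of feedback by the cycle rank of the connection graph.
For each $k\geq 2$ we give a behavior for which their construction has cycle
rank $k$ and no positive network does better, whatever its size and delay.
When the number of input neurons may grow, $k$ can be linear in the size of
their network.
With inhibition, rank one is always enough.
The required rank remains unbounded for behaviors over one input neuron, and
also for star-free behaviors over many input neurons.
Finally, auxiliary neurons wired with treewidth two suffice for all
monotone-regular behaviors if enough delay is allowed, but under any fixed bound
on treewidth some behaviors need exponentially many neurons.

\section{Introduction}

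\paragraph*{Positive neural networks}
A positive neural network consists of threshold neurons that can excite, but not
inhibit, each other.
It starts with no active neurons and reads one set of active input neurons per
time step.
\citet{av} proved that such networks capture the monotone-regular behaviors, in
which an output neuron fires when the recent input contains a pattern from a
regular language.
Their construction turns each combination of an automaton state and an incoming
symbol into a neuron, and has a delay of one time unit.

The resulting network is as tangled as the automaton.
Among their directions for further work, \citet{av} ask how many neurons are
really needed, what remains if recurrence is forbidden, and what is lost if the
network must consist of small, weakly connected parts.
There is reason to hope for much simpler networks.
A neuron can take conjunctions, which a nondeterministic automaton cannot, and a
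network may spend extra neurons and extra delay on preprocessing its input.
With inhibition this hope comes true: by a classical idea \citep{friedman}, all
feedback can be routed through one neuron.

\paragraph*{Nesting of feedback}
We measure recurrence by cycle rank \citep{eggan}.
A feedforward network has rank zero.
A network has rank at most $k+1$ if each strongly connected part has rank at most
$k$ after one neuron is removed.
For example, any feedforward arrangement of rings has rank one, however many
rings there are and however long they are.
The \emph{loop depth} of a behavior is the least rank of a positive network that
implements it.
Size, weights and delay are unrestricted, so loop depth concerns expressive power
rather than efficiency.

\paragraph*{Lower bounds}
To each strongly connected oriented graph $H$ without triangles we associate a
behavior, with one input neuron for each way of moving in $H$.
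Our main result is that the network of \citet{av} for this behavior has
\emph{exactly} the least possible rank (Theorem~\ref{theo:main}).
It follows that loop depth gives an infinite strict hierarchy.
It also follows that some behaviors with $O(n)$ input neurons, for which their
construction uses $O(n)$ auxiliary neurons, have loop depth $\Omega(n)$.

Two variations show that the phenomenon is caused neither by modular counting nor
by large alphabets.
Some star-free behaviors with $O(n)$ input neurons and $O(n)$ automaton states
have loop depth $\Omega(n/\log n)$, although a device with negation needs only
the previous symbol and one flip-flop to compute them
(Theorem~\ref{theo:starfree}).
And some behaviors with one input neuron and $O(n^2)$ automaton states have loop
depth $\Omega(n)$ (Theorem~\ref{theo:single}).

\paragraph*{Relevance}
These bounds tell apart two ways of organizing a positive network into small
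modules.
If the modules have bounded size and feed forward into each other, then the rank
is bounded, so even some star-free behaviors are lost.
If two-way connections are allowed, and we only demand that the auxiliary neurons
form a graph of treewidth two, then no behavior is lost, given enough delay.
But the worst-case number of neurons becomes exponential in the number of states
(Theorem~\ref{theo:tree}).

The intuition is as follows.
A network with inhibition can send many messages through one neuron, by coding
them in time.
A positive network must still respond correctly when several input patterns are
superimposed, and superimposed time codes become unreadable.
We show that a neuron can therefore relay essential information about only a
small part of the automaton.

\paragraph*{Outline}
Section~\ref{sec:related} covers earlier work and Section~\ref{sec:prelim} fixes
the definitions.
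The results are proved in Section~\ref{sec:results}, with two combinatorial
ingredients deferred to the appendices.
Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

The impossibility results of \citet{av} concern zero delay, and disappear when
one time unit of delay is granted.
\citet{mikulincer} study the size and depth of feedforward networks with
nonnegative weights.
We know of no earlier lower bound on the nesting of feedback in positive
networks.

The closest classical results concern automata.
\citet{eggan} related cycle rank to the star height of regular expressions, and
\citet{mcnaughton} showed that for certain languages the rank of the minimal
automaton cannot be beaten by any nondeterministic automaton; see \citet{gruber}
for a modern account.
The nested test walks of Lemma~\ref{lem:rank} follow the method of
\citet{mcnaughton} and \citet{dejean}.
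The use of expanders and separators to turn rank bounds into exponential size
bounds is due to \citet{gruberholzer}.
The arguments for automata cut and paste accepting runs.
That step is unavailable in a network, where a firing may depend on many
simultaneous computations, and for networks with inhibition the conclusion is
false.
Our contribution is a replacement for that step.

Other lower bounds on feedback measure different things.
\citet{holland} showed that logical nets need arbitrarily large cycles, and
counting fixed points bounds the number of neurons needed to meet all cycles
\citep{aracena}.
Both quantities are already unbounded at rank one.
\citet{berwanger} prove a strict hierarchy for the number of fixed-point
variables in the modal $\mu$-calculus, where conjunction is available, but their
inputs are branching structures instead of strings.
For regular expressions with complement, a recent preprint bounds the star height
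by four \citep{openai}.

\citet{kuperberg} exhibits a monotone star-free language that cannot be defined
in negation-free first-order logic.
Theorem~\ref{theo:starfree} is in the same spirit, and we borrow his idea of
obtaining a star-free language by treating overcrowded symbols generously.
His language has a nondeterministic automaton of rank one, whereas our behaviors
need unbounded rank.

Two further ideas appear in our proofs.
Following a disagreement between a path and a cut backwards through a monotone
circuit is due to \citet{kw}.
Scheduling two tokens on a graph so that they do not collide is a theme of
\citet{ctw}; we only need an elementary deterministic case.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Monotone-regular Behaviors}

We use the definitions of \citet{av}.
Let $\inr$ and $\onr$ be finite sets of input and output neurons.
A \emph{symbol} is a subset of $\inr$.
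A \emph{behavior} $\be$ assigns a subset of $\onr$ to each nonempty string of
symbols.
A string $\alpha$ \emph{embeds} a string $\gamma$ if $\alpha$ has a suffix of
length $|\gamma|$ that contains $\gamma$ position by position.
A language is \emph{founded} if all its strings begin with a nonempty symbol.
We call $\be$ \emph{monotone-regular} if each $x\in\onr$ has a founded regular
language $\lang(x)$ such that
\[
    x\in\be(\alpha)\iff \alpha\text{ embeds a string of }\lang(x).
\]
Our examples have a single output neuron $x$, and are specified by giving
$\lang(x)$.
Such a behavior is \emph{star-free} if the language
$\{\alpha\mid x\in\be(\alpha)\}$ is star-free.

Automata are nondeterministic and have one start state.
An automaton is \emph{clean} if it has no self-loops, has no unreachable states,
and cannot read $\emptyset$ from its start state.

\subsection{Positive Neural Networks}

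A \emph{positive neural network} $\nw=(\inr,\onr,\aux,\wt)$ has a finite set
$\aux$ of auxiliary neurons, and a weight $\wt(z,y)\in[0,1]$ for all distinct
$z\in\inr\cup\aux$ and $y\in\aux\cup\onr$.
All other weights are zero.
On input $\alpha$, the active neurons are given by $N_0(\alpha)=\emptyset$ and
\[
    N_t(\alpha)=\Bigl\{y\in\aux\cup\onr \Bigm|
        \sum_{z\in N_{t-1}(\alpha)\cup\alpha_t}\wt(z,y)\geq 1\Bigr\}.
\]
The network \emph{implements $\be$ with delay $d$} if, for all inputs,
$N_t(\alpha)\cap\onr$ is empty for $t\leq d$ and equals
$\be(\alpha_1,\ldots,\alpha_{t-d})$ for $t>d$.
A \emph{signed} network is defined in the same way, with weights in $[-1,1]$.

Leading empty symbols have no effect on a network.
Moreover, positive networks are \emph{monotone}: if $\beta$ embeds $\gamma$, then
each neuron that is active after $\gamma$ is active after $\beta$.
Both facts follow by induction on time.

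We recall the construction in Theorem~4.5 of \citet{av}.
Given a clean automaton for $\lang(x)$, it yields a positive network that
implements the behavior with delay $1$.
The auxiliary neurons are the pairs $(q,S)$ where $q$ is a non-start state with
an incoming transition on $S$.
A neuron $(q',S')$ is connected to $(q,S)$ only if there is a transition from
$q'$ to $q$ on $S$.
We call this the \emph{pair network} of the automaton.

\subsection{Loop Depth}

By a \emph{component} of a directed graph $G$ we mean a strongly connected
component.
The \emph{cycle rank} $r(G)$ is defined as follows:
\begin{itemize}
    \item if $G$ is acyclic then $r(G)=0$;
    \item if $G$ is strongly connected and has an edge then
        $r(G)=1+\min_v r(G-v)$;
    \item otherwise, $r(G)$ is the largest rank of a component of $G$.
\end{itemize}
Taking a subgraph does not increase the rank, and deleting a vertex decreases it
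by at most one.

The \emph{connection graph} $G(\nw)$ has vertex set $\aux$ and an edge for each
nonzero weight between auxiliary neurons.
Input and output neurons lie on no cycle, and we never restrict their
connections.
The \emph{loop depth} of a monotone-regular behavior is the minimum of
$r(G(\nw))$ over all positive networks $\nw$ that implement it with some delay.

\subsection{Tracks and Codes}

A \emph{track} is a strongly connected directed graph $H$ with at least one edge,
that has no self-loops, no two opposite edges, and no triangle (ignoring
directions).
The following claim is proved in Appendix~\ref{app:tracks}.

\begin{claim}
    \label{claim:tracks}
    There are $\varepsilon>0$ and tracks $H_n$, for $n\geq 2$, with $O(n)$
    vertices, bounded degree, and $r(H_n)\geq\varepsilon n$.
    Each vertex $v$ of $H_n$ has a \emph{layer} $\lambda(v)\in\mathbb{Z}_7$, and
    each edge increases the layer by one.
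\end{claim}

In a track $H$ we fix a root vertex $o$, and we imagine a token travelling
through $H$.
Its \emph{moves} are the edges of $H$; a \emph{rest} $\bar v$ from $v$ to $v$ for
each vertex $v$; and an \emph{entry} $\iota$, which has head $o$ and no tail.
A move \emph{enters} its head.
A \emph{route} is a sequence of moves that begins with $\iota$, in which each
later move leaves from the head of the previous one.

A \emph{code} $\kappa$ of block length $\ell$ gives each move $e$ an input neuron
$\inp(e)$ and a position $\slot(e)\in\{1,\ldots,\ell\}$.
Different moves must get different combinations, and $\slot(\iota)=1$.
The \emph{block} $\kappa(e)$ is the string of length $\ell$ whose only activation
is $\inp(e)$ at position $\slot(e)$.
We define the founded language
\[
    \lang(H,\kappa)=\{\kappa(e_1)\cdots\kappa(e_m)\mid
        e_1,\ldots,e_m\text{ is a route ending in }o\}.
\]
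It is recognized by an automaton $M(H,\kappa)$ with a start state, a state for
each vertex, and a separate path spelling $\kappa(e)$ for each move $e$.
The path for $\iota$ leaves from the start state, and $o$ is accepting.
This automaton is clean if $\ell\geq 2$.

The \emph{plain code} $\kappa_\ell$ uses the moves themselves as input neurons:
$\inp(e)=e$ and $\slot(e)=1$.
We write $\be_H$ for the behavior given by $\lang(H,\kappa_2)$.

\section{Expressivity Results}
\label{sec:results}

Section~\ref{sub:upper} gives upper bounds on the rank, and
Section~\ref{sub:lower} gives the matching lower bound for $\be_H$.
We adapt the lower bound to star-free behaviors in Section~\ref{sub:starfree} and
to one input neuron in Section~\ref{sub:single}.
Section~\ref{sub:tree} draws the consequences for network size.

\subsection{Upper Bounds}
\label{sub:upper}

\begin{proposition}
    \label{prop:upper}
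    For each track $H=(V,E)$, the pair network of $M(H,\kappa_2)$ has
    $2|V|+|E|+1$ auxiliary neurons and rank at most $r(H)+1$.
\end{proposition}
\begin{proof}
    Each non-start state has just one incoming symbol.
    So there is one neuron per vertex and one per move, and the connections run
    from the tail of a move to the move, and from the move to its head.
    When some vertex neurons are deleted, the components that contain a cycle
    correspond to the components of the remaining part of $H$.
    We can thus follow an optimal deletion strategy for $H$ until single vertices
    remain.
    One more deletion breaks the cycle through the rest of such a vertex.
\end{proof}

For comparison, we check that inhibition removes the need for nesting.
This adapts the single-loop realization of \citet{friedman} to the present model;
we do not claim the idea as new.

\begin{proposition}
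    \label{prop:signed}
    Every monotone-regular behavior is implemented with delay $1$ by a signed
    network in which all cycles pass through one neuron $y$.
\end{proposition}
\begin{proof}
    Take a deterministic automaton with states $1,\ldots,m$ whose state
    determines the output of the behavior.
    By foundedness, we may start it at the time $t_0$ of the first nonempty
    symbol.
    Let $p=m+5$ and $t_j=t_0+jp$, and let $q_j$ be the state at time $t_j$.
    We want $y$ to fire exactly at the times $t_j+1$, $t_j+2$ and $t_j+3+q_j$,
    for $j\geq 0$.
    Two consecutive firings then always mark the start of such a triple.

    The \emph{window} at time $t$ consists of the inputs at times
    $t-2p,\ldots,t-1$ and the activity of $y$ at times $t-2p,\ldots,t-2$.
    Suppose $y$ has fired correctly so far.
    If the window contains a complete triple, then it reveals $t_j-t$, the state
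    $q_j$, and all later inputs before time $t$.
    There is a complete triple whenever $t_0\leq t-2p$, so otherwise the window
    contains all nonempty symbols before time $t$.
    In both cases, the window determines the desired activity of $y$ and of the
    outputs at time $t$.
    A silent window calls for no activity.

    We store the window in chains of neurons.
    A window with $k\geq1$ active positions is detected by one neuron, with
    weight $1/k$ on these positions and weight $-1$ on the others.
    The detector reads the symbol at time $t-1$ directly, and is active at time
    $t-1$.
    We let $y$ and the outputs be disjunctions of the appropriate detectors.
\end{proof}

\subsection{Lower Bound}
\label{sub:lower}

We will send a token slowly through $H$, and find a walk in the connection graph
that carries the information that the token exists.
We first show that the rank is large if each neuron on this walk is used for only
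a small part of $H$.

\subsubsection{Nested Walks}

Let $w$ be a walk in a track $H$, and let $G$ be a directed graph with at most
$s$ vertices.
A \emph{shadow} of $w$ is a walk in $G$ that is cut into consecutive segments,
one for each step of $w$, where each segment lists more than $s$ vertices.
A vertex of $G$ \emph{serves} an edge of $H$ if it occurs in the segment of some
step along that edge.
The shadow is \emph{$c$-local} if for each vertex $y$ of $G$ there is a set of at
most $c$ vertices of $H$ that contains an endpoint of each edge served by $y$.

\begin{lemma}
    \label{lem:rank}
    For each track $H$ and each $s\geq 1$ there is a closed walk $w(H)$ in $H$
    with the following property, for all integers $c\geq1$.
    If a graph $G$ with at most $s$ vertices contains a $c$-local shadow of
    $w(H)$, then $r(G)\geq r(H)/c$; and if $c=1$, then $r(G)\geq r(H)+1$.
\end{lemma}
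\begin{proof}
    We use induction on the number of vertices of $H$.
    Let $u$ be a closed walk that uses each edge of $H$, and that contains $w(K)$
    as a contiguous part for each track $K$ that is a proper induced subgraph of
    $H$.
    Let $w(H)$ consist of $s$ repetitions of $u$.

    A walk in $G$ changes component at most $s-1$ times.
    So during some repetition of $u$ the shadow stays in one component $C$, which
    has an edge.
    Choose $y\in C$ with $r(C-y)=r(C)-1$.
    Choose a nonempty set $X$ of at most $c$ vertices that contains an endpoint
    of each edge served by $y$.

    Suppose $r(H)>c$.
    Then $H-X$ has a component $K$ with $r(K)\geq r(H)-c\geq 1$, and $K$ is a
    track.
    In the chosen repetition, the shadow of $w(K)$ lies in $C-y$.
    By induction, $r(C)\geq 1+r(K)/c\geq r(H)/c$.
    For $c=1$ we get $r(C)\geq r(K)+2\geq r(H)+1$.

    Suppose $r(H)\leq c$.
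    The first bound follows from $r(C)\geq 1$.
    If $c=1$, then some edge of $H$ avoids $X$, because cycles in $H$ have length
    at least four.
    Its segment in the chosen repetition lies in $C-y$ and repeats a vertex.
    Hence $r(C)\geq 2=r(H)+1$.
\end{proof}

\subsubsection{Tests and Traces}
\label{sub:tests}

Fix a track $H$ and a code $\kappa$ of block length $\ell$.
Let $\be$ be a monotone-regular behavior with $\lang(x)\supseteq\lang(H,\kappa)$.
Let $\nw$ be a positive network that implements $\be$ with some delay $d$, and
that has at most $s$ auxiliary neurons, where $s\geq 1$.

\paragraph*{The positive test}
Choose a route $e_1,\ldots,e_m$ without rests that ends in $o$, such that $w(H)$
is a contiguous part of $e_5,\ldots,e_{m-1}$.
Write $v_j=\head(e_j)$.
Let
\[
    \Lambda=(2^{s+1})!,\qquad \Theta=\Lambda\ell,\qquad T=m\Theta.
\]
It is convenient to number the positions of our test strings from $-2T+1$ to $T$,
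and to number the sets $N_t$ accordingly.
The times $t\leq 0$ form the \emph{prelude}.
For an integer $j$, \emph{stay} $j$ is the time interval $((j-1)\Theta,j\Theta]$.
The \emph{age} of a time $t$ in stay $j$ is $t-(j-1)\Theta$.
Stays $5,\ldots,m-1$ are called \emph{central}.

The \emph{positive test} $\alpha$ is empty during the prelude, and it spells
\[
    \kappa(e_j)\,\kappa(\bar v_j)^{\Lambda-1}
\]
during stay $j\geq1$.
We call $v_j$ the vertex of this stay; stays in the prelude have no vertex.
Note that $x\in\be(\alpha)$.

\paragraph*{Negative tests}
A \emph{negative test} is a string $\beta$ with $\beta_t=\inr$ for $t\leq 0$,
with $\beta_t\supseteq\alpha_t$ for $t\geq 2$, and with $x\notin\be(\beta)$.
Intuitively, $\beta$ is much richer than $\alpha$, but it lacks the one
activation that creates the token.

\begin{lemma}
    \label{lem:trace}
    For each negative test $\beta$ there is a walk $y_1,\ldots,y_{T-1}$ in
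    $G(\nw)$ with $y_t\in N_t(\alpha)\setminus N_t(\beta)$ for all $t$.
\end{lemma}
\begin{proof}
    Append $d$ empty symbols to both tests.
    Then $x\in N_{T+d}(\alpha)\setminus N_{T+d}(\beta)$.
    Consider any neuron in $N_t(\alpha)\setminus N_t(\beta)$ with $t\geq 2$.
    As weights are nonnegative, it has a positive weight from some neuron that is
    active under $\alpha$ but not under $\beta$.
    This is not an input neuron, since $\alpha_t\subseteq\beta_t$.
    So it is an auxiliary neuron in $N_{t-1}(\alpha)\setminus N_{t-1}(\beta)$.
    We repeat this step down to time $1$.
\end{proof}

We fix such a walk and call it the \emph{trace}.
Since $\Theta>s$, cutting the trace into stays gives a shadow of $w(H)$ within
the central stays.
Our task is to choose $\beta$ so that this shadow is local.

\subsubsection{Copies}
\label{sub:copies}

Let $t$ and $t'$ be times in central stays $j$ and $i$, with ages $\delta$ and
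$\delta'$.
A \emph{copy} for $t'$ is obtained from $(\alpha_1,\ldots,\alpha_{t'})$ by at
most $m$ insertions.
Each insertion places a string $\kappa(\bar v_h)^\Lambda$ right after a stay
$h<i$, and the same $h$ may be used repeatedly.
A copy has length at most $2T$.
We align it so that it ends at time $t$, and we say that it \emph{fits} if all
its activations are then present in $\beta$.

\begin{lemma}
    \label{lem:copy}
    If some copy for $t'$ fits at $t$, then $y_t\neq y_{t'}$.
\end{lemma}
\begin{proof}
    Reading $\kappa(\bar v_h)$ induces a map $g$ on the at most $2^{s+1}$ sets of
    active neurons.
    Each orbit of $g$ reaches a cycle within $\Lambda-1$ steps, and the length of
    that cycle divides $\Lambda$.
    So $g^{2\Lambda-1}=g^{\Lambda-1}$, and insertions do not change the final set
    of active neurons.
    Hence $y_{t'}$ is active after the copy.
    By monotonicity $y_{t'}\in N_t(\beta)$, whereas $y_t\notin N_t(\beta)$.
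\end{proof}

We build copies backwards in time, one \emph{period} after another.
Period $0$ consists of the last $\delta'$ symbols, and periods $1,2,\ldots$ are
the preceding pieces of length $\Theta$.
Each period is \emph{at} a vertex, and uses only moves that enter this vertex.
Period $0$ is at $v_i$ and period $1$ is at $v_{i-1}$.
If period $k\geq 1$ is at $v_h$, we have two options:
\begin{itemize}
    \item \emph{wait}: period $k$ is an insertion, and period $k+1$ is again at
        $v_h$;
    \item \emph{step back}: period $k$ is the original stay $h$, and period $k+1$
        is at $v_{h-1}$. If $h=1$ this completes the copy.
\end{itemize}
The position of a period relative to $\beta$ depends on the ages:
\begin{itemize}
    \item if $\delta'\leq\delta$, then period $0$ lies in stay $j$, and period
        $k\geq 1$ lies in stays $j-k+1$ and $j-k$;
    \item if $\delta'>\delta$, then period $k\geq 0$ lies in stays $j-k$ and
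        $j-k-1$.
\end{itemize}
We refer to these as the stays \emph{of} the period.

\paragraph*{The standard test}
The \emph{standard test} $\beta$ contains all possible activations, except for
the following \emph{holes}.
In a block where $\alpha$ spells $\kappa(e)$, we omit the activation of
$\kappa(f)$ for each move $f\neq e$ with $\head(f)=\head(e)$; this is a hole
\emph{for} $f$.
In the first block after the prelude we also omit the activation of
$\kappa(\iota)$.

This is a negative test when $\lang(x)=\lang(H,\kappa)$.
Clearly $\beta_t\supseteq\alpha_t$ for $t\geq 2$.
Suppose $\beta$ embeds the code of a route ending in $o$.
This code is aligned with the blocks of $\alpha$.
Going backwards, the holes force the route to make the same move as $\alpha$ in
each block.
None of these moves is $\iota$ until we reach the first block.
There the route needs a move that enters $o$, and none is available.

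\paragraph*{Avoiding the holes}
Let $\Delta=t-t'$.
We say that a move $f'$ \emph{meets} a move $f$ if
\[
    \inp(f')=\inp(f)\quad\text{and}\quad
    \slot(f')+\Delta\equiv\slot(f)\pmod\ell.
\]
An activation of $\kappa(f')$ in a copy can fall on a hole for $f$ only if $f'$
meets $f$.
A vertex $a$ \emph{clashes} with a vertex $b$ if a move entering $a$ meets a move
entering $b$.
A period is \emph{clear} if its vertex does not clash with the vertex of any of
its stays.
All activations of a clear period are present in the standard test.

We call the code \emph{evasive} if, whatever the value of $\Delta$, there are no
edges $a'\to a$ and $b'\to b$ in $H$ such that $a$ clashes with $b'$ while $a'$
clashes with $b'$ or $b$.

\begin{lemma}
    \label{lem:dodge}
    Suppose the code is evasive, and a copy has been built without waiting up to
    a clear period $k\geq 1$.
    Then the copy can be completed so that all further periods are clear.
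\end{lemma}
\begin{proof}
    Suppose the current period is clear, is at vertex $a$, and has stays $h+1$
    and $h$.
    The next period has stays $h$ and $h-1$.
    We step back if this completes the copy or makes the next period clear.

    Otherwise, the predecessor $a'$ of $a$ on the route clashes with $v_h$ or
    $v_{h-1}$; in particular $h\geq 1$.
    In this case we wait.
    Vertex $a$ does not clash with $v_h$, because the current period is clear.
    If $h\geq 2$ it does not clash with $v_{h-1}$ either, by evasiveness applied
    to $a'\to a$ and $v_{h-1}\to v_h$.
    So the next period is clear.
    We wait at most once for each $h\in\{1,\ldots,m\}$, so the process ends with
    a valid copy.
\end{proof}

\subsubsection{Lower Bound Result}

\begin{theorem}
    \label{theo:main}
    Let $H$ be a track.
    Every positive neural network that implements $\be_H$, with any delay and any
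    number of neurons, has rank at least $r(H)+1$.
    So $\be_H$ has loop depth exactly $r(H)+1$, and the pair network attains it.
\end{theorem}
\begin{proof}
    We use the standard test.
    Under the plain code, a move can meet only itself, so a vertex can clash only
    with itself.
    The code is evasive: if $a=b'$, then $a'=b'$ would give a self-loop, and
    $a'=b$ would give two opposite edges.

    Suppose $y_t=y_{t'}$, where $t$ and $t'$ lie in central stays $j$ and $i$.
    By symmetry we may assume $\delta'\leq\delta$.
    If the edges $e_i$ and $e_j$ had no common endpoint, then periods $0$ and $1$
    would be clear.
    Lemma~\ref{lem:dodge} would give a copy that fits, contradicting
    Lemma~\ref{lem:copy}.

    So any two edges served by the same neuron share an endpoint.
    Since $H$ has no triangles, they all share one endpoint.
    The shadow is therefore $1$-local, and Lemma~\ref{lem:rank} gives the lower
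    bound.
    Proposition~\ref{prop:upper} gives the upper bound.
\end{proof}

\begin{corollary}
    \label{cor:hierarchy}
    The behavior $\be_{H_n}$ has $O(n)$ input neurons, a pair network with $O(n)$
    neurons, and loop depth greater than $\varepsilon n$.
    Moreover, each integer $k\geq 2$ is the loop depth of some $\be_H$.
\end{corollary}
\begin{proof}
    The first statement follows from Claim~\ref{claim:tracks}.
    For the second, delete vertices from a large $H_n$, one at a time, until the
    rank is $k-1$.
    Let $H$ be a component of that rank.
\end{proof}

\begin{remark}
    \label{remark:gates}
    The proof never uses that neurons compute weighted sums.
    It holds if each neuron computes an arbitrary monotone Boolean function of
    its presynaptic neurons that is false when these are all inactive.
    The same is true in Sections~\ref{sub:starfree} and~\ref{sub:single}.
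    We do use that the network starts out silent: this lets us move a copy to any
    position in time.
\end{remark}

\subsection{Separation for Star-free Behaviors}
\label{sub:starfree}

Star-free languages can be recognized by cascades of flip-flops \citep{krohn}, so
one might expect star-free behaviors to have small loop depth.
This fails even when a single flip-flop suffices.
Call a behavior a \emph{latch behavior} if its output is determined by the last
symbol and one bit $z$, where in each step the last two symbols decide whether
$z$ is set, reset, or kept.
Initially, $z=0$ and the previous symbol counts as $\emptyset$.
In the corresponding deterministic automaton, $u^2$ and $u^3$ have the same
effect for each string $u$.
So latch behaviors are star-free \citep{schutz}.

\begin{theorem}
    \label{theo:starfree}
    For each $n\geq2$ there is a monotone-regular latch behavior, with $O(n)$
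    input neurons and an automaton with $O(n)$ states, whose loop depth is
    $\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
    We use the track $H_n$, with vertex set $V$, and the plain code $\kappa_1$.
    So a symbol is a set of moves.
    The idea is to create tokens so generously that at most one vertex is in
    doubt at any time.

    \paragraph*{Precedence}
    There is a tournament on $V$ such that among any $q$ pairwise disjoint
    triples of vertices, for a suitable $q=O(\log n)$, there are two with all
    nine arcs directed from the first to the second.
    Indeed, a random tournament fails with probability at most
    $|V|^{3q}(1-2^{-9})^{q(q-1)/2}$, which is below $1$ if $q$ is a large enough
    multiple of $\log|V|$.
    We write $a\prec b$ if
    \begin{itemize}
        \item $\lambda(a)-\lambda(b)\in\{2,3\}$; or,
        \item $\lambda(a)-\lambda(b)\in\{-1,0,1\}$ and the tournament has an arc
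            from $a$ to $b$.
    \end{itemize}
    Since layers are taken modulo $7$, we never have both $a\prec b$ and
    $b\prec a$.
    In particular $a\not\prec a$.

    \paragraph*{Behavior}
    For all distinct moves $e$ and $f$ with $\head(f)\not\prec\head(e)$, we add
    to $M(H_n,\kappa_1)$ a transition from the start state to $\head(e)$ on the
    symbol $\{e,f\}$.
    Let $\lang(x)$ be the language of the new automaton.
    It is founded and contains $\lang(H_n,\kappa_1)$.

    Consider an input $S_1,S_2,\ldots$.
    Let $Z_t$ be the set of vertices that the automaton can reach on a string
    embedded in $(S_1,\ldots,S_t)$.
    The output is active if and only if $o\in Z_t$.
    Call $e\in S_t$ the \emph{leader} of $S_t$ if $\head(f)\prec\head(e)$ for all
    other $f\in S_t$.
    There is at most one leader, and no other move in $S_t$ has the same head.

    All vertices of $Z_t$ are heads of moves in $S_t$.
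    By the added transitions, the head of each non-leader is in $Z_t$.
    The head of a leader $e$ is in $Z_t$ if and only if $e=\iota$ or the tail of
    $e$ is in $Z_{t-1}$.
    Let $z_t=1$ if $S_t$ has a leader whose head is missing from $Z_t$, and
    $z_t=0$ otherwise.
    Then $S_t$ and $z_t$ determine $Z_t$.
    Moreover, $z_t=1$ precisely if $S_t$ has a leader $e\neq\iota$ and
    \begin{itemize}
        \item no move of $S_{t-1}$ enters the tail of $e$; or,
        \item the leader of $S_{t-1}$ enters the tail of $e$, and $z_{t-1}=1$.
    \end{itemize}
    So we have a latch behavior.

    \paragraph*{Negative test}
    Let $\beta_t=\inr$ in the prelude.
    If $\alpha_t=\{e\}$, let
    \[
        \beta_t=\{e\}\cup\{f\mid\head(f)\prec\head(e)\},
    \]
    except that we leave out $e=\iota$ at time $1$.
    On this input, $\head(e)\notin Z_t$ for each $t\geq 1$.
    For $t=1$ this holds because no move of $\beta_1$ enters $o$.
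    For $t\geq 2$ it follows by induction, because $e$ is the leader of
    $\beta_t$.
    Hence $\beta$ is a negative test.
    The activations of a period at $a$ are present in $\beta$ if $a\prec b$ for
    the vertices $b$ of its stays.

    \paragraph*{Locality}
    Let $P_i=\{v_{i-2},v_{i-1},v_i\}$.
    Suppose $t$ and $t'$ lie in central stays $j$ and $i$ with
    $\lambda(v_i)=\lambda(v_j)$, the triples $P_i$ and $P_j$ are disjoint, and
    all arcs between them go from $P_i$ to $P_j$.
    Comparing layers, we find
    \[
        v_i\prec v_j,\,v_{j-1}
        \qquad\text{and}\qquad
        v_{i-1}\prec v_j,\,v_{j-1},\,v_{j-2},\,v_{j-3},\,v_{j-4}.
    \]
    We build a copy that waits at $v_{i-1}$ until it reaches the period with
    stays $j-3$ and $j-4$, and that always steps back from there on.
    The displayed relations take care of the periods at $v_i$ and $v_{i-1}$.
    For each further period, the layer differences with its stays are $2$ and
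    $3$, as far as these stays have vertices.
    So the copy fits, and $y_t\neq y_{t'}$ by Lemma~\ref{lem:copy}.

    Now suppose one neuron serves $p$ pairwise disjoint edges, and choose a stay
    for each of them.
    At least $p/7$ of these stays have their vertices in the same layer.
    Their triples $P_i$ can overlap only in the first vertex.
    Since degrees are bounded, $\Omega(p)$ of the triples are pairwise disjoint.
    By the previous paragraph there are fewer than $q$ such triples, so
    $p=O(\log n)$.
    Taking the endpoints of a maximal set of disjoint served edges shows that the
    shadow is $O(\log n)$-local.
    Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\subsection{On a Single Input Neuron}
\label{sub:single}

With one input neuron, moves can be told apart only by their timing, and a
shifted move may look like another one.
We choose the slots so that such accidents are isolated.
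Call two moves of $H_n$ \emph{close} if their heads are at distance at most
three, ignoring directions.
The next claim is proved in Appendix~\ref{app:slots}.

\begin{claim}
    \label{claim:slots}
    The track $H_n$ has a code with one input neuron and block length
    $\ell=O(n)$, such that the differences $\slot(f)-\slot(g)$, over all ordered
    pairs of distinct close moves, are pairwise distinct modulo $\ell$.
\end{claim}

\begin{theorem}
    \label{theo:single}
    For each $n\geq2$ there is a monotone-regular behavior, with one input neuron
    and an automaton with $O(n^2)$ states, whose loop depth is $\Omega(n)$.
\end{theorem}
\begin{proof}
    Let $\lang(x)=\lang(H_n,\kappa)$ for the code $\kappa$ of
    Claim~\ref{claim:slots}.
    The automaton $M(H_n,\kappa)$ has $O(n\ell)=O(n^2)$ states.
    We use the standard test, and all congruences are modulo $\ell$.

    \paragraph*{Meetings are isolated}
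    Suppose $\Delta\not\equiv 0$, move $f'$ meets $f$, and move $g'$ meets $g$.
    If $f'$ is close to $g'$ and $f$ is close to $g$, then $f'=g'$ and $f=g$.
    Indeed, $\slot(f')-\slot(g')\equiv\slot(f)-\slot(g)$.
    If this difference were nonzero, then Claim~\ref{claim:slots} would give
    $f'=f$, and so $\Delta\equiv 0$.

    It follows that the code is evasive.
    For $\Delta\not\equiv0$, the two clashes in the definition would give two
    such meetings with $f'\neq g'$.
    For $\Delta\equiv0$, a vertex clashes only with itself, and we argue as in
    Theorem~\ref{theo:main}.

    \paragraph*{Two similar occurrences}
    Let $D=O(1)$ bound the number of moves that enter a vertex.
    Towards a contradiction, suppose one neuron serves more than $12D$ pairwise
    disjoint edges.
    For each of these edges, choose a time $t$ at which the trace visits the
    neuron, in a central stay $j$ for which $e_j$ is that edge.
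    Define
    \[
        X_t=\{(\slot(f)-t)\bmod\ell \mid f\text{ enters }v_j\text{ or }v_{j-1}\}.
    \]
    Any two of these sets intersect.
    Otherwise, naming the times so that $\delta'\leq\delta$, periods $0$ and $1$
    would be clear, contradicting Lemmas~\ref{lem:dodge} and~\ref{lem:copy}.
    Each set has at most $2D$ elements, so some residue lies in seven of them.

    For each of the seven times $t$, this residue comes from a unique move $f$.
    Of the stays $j$ and $j-1$, call the one with vertex $\head(f)$
    \emph{critical}.
    We record which of the two is critical, and whether $f$ is the first move of
    the critical stay, its rest, or neither.
    There are six possible records.
    So two of the times, $t$ and $t'$, with moves $f$ and $f'$, have the same
    record.
    By construction $f'$ meets $f$.
    Their heads differ, so their slots differ, and $\Delta\not\equiv 0$.

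    \paragraph*{A copy that fits}
    Let $t$ and $t'$ lie in stays $j$ and $i$.
    We step back in period $1$, so that periods $0$, $1$, $2$ are at $v_i$,
    $v_{i-1}$, $v_{i-2}$.
    Their stays are among $j-3,\ldots,j$.
    Since meetings are isolated, the only meeting relevant to these periods is
    that of $f'$ with $f$.
    As $\head(f')\neq v_{i-2}$, period $2$ is clear.
    Lemma~\ref{lem:dodge} completes the copy with clear periods.

    Periods $0$ and $1$ lie in stays $j-2,\ldots,j$, which have distinct
    vertices.
    So the only remaining danger is that an activation of $\kappa(f')$, from the
    critical stay of $t'$, falls on a hole for $f$ in the critical stay of $t$.
    Let $\tau$ be the time of position $\slot(f)$ in the first block of the
    critical stay of $t$.
    Define $\tau'$ likewise for $f'$ and $t'$; in the copy it is moved to
    $\tau'+\Delta$.
    We distinguish three cases:
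    \begin{itemize}
        \item If $f$ and $f'$ are first moves, then the only possible activation
            is at $\tau'+\Delta$, and the holes come after $\tau$.
            The copy fits if $\tau'+\Delta\leq\tau$.
        \item If $f$ and $f'$ are rests, then the activations come after
            $\tau'+\Delta$, and the only hole is at $\tau$.
            The copy fits if $\tau'+\Delta\geq\tau$.
        \item Otherwise there is no such activation, and the copy fits.
    \end{itemize}
    The number $\tau'+\Delta-\tau=(\tau'-t')-(\tau-t)$ changes sign when $t$ and
    $t'$ are exchanged, and this paragraph made no assumption on their ages.
    So we can name the two times such that the copy fits, contradicting
    Lemma~\ref{lem:copy}.

    Hence each neuron serves at most $12D$ pairwise disjoint edges.
    The shadow is $24D$-local, and Lemma~\ref{lem:rank} applies.
\end{proof}

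\subsection{On Tree-like Networks}
\label{sub:tree}

The \emph{treewidth} of a network is that of its connection graph, ignoring
directions.
For example, suppose the auxiliary neurons are divided into modules of at most
$w$ neurons, and the pairs of connected modules form a forest.
Then the treewidth is less than $2w$, even if connections go both ways.
For an automaton $M$, let $|M|$ be the number of states and transitions plus the
total size of the symbols on the transitions.

\begin{theorem}
    \label{theo:tree}
    \emph{(i)} The behavior given by a clean automaton $M$ with $n$ states is
    implemented, with some delay, by a positive network of treewidth at most two
    with $2^{O(n)}|M|$ auxiliary neurons.
    \emph{(ii)} The behavior $\be_{H_n}$ has a clean automaton with $|M|=O(n)$,
    but each positive network of treewidth $w$ that implements it, with any
    delay, has at least $2^{\varepsilon n/(w+1)}$ auxiliary neurons.
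\end{theorem}
\begin{proof}
    We start with \emph{(ii)}.
    A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal
    leaves connected pieces of at most half the size \citep{robertson}.
    By induction, a network of treewidth $w$ with $s$ auxiliary neurons has rank
    at most $(w+1)\log_2 s$.
    Now apply Corollary~\ref{cor:hierarchy}.

    For \emph{(i)}, we use the standard translation of regular expressions into
    networks \citep{thompson,sima}.
    We let each letter stand for many input symbols, which leaves time for
    signals to travel through the expression.

    \paragraph*{Expressions}
    Take the pairs of states as letters.
    For each state $q_0$, consider the nonempty words
    $(q_0,q_1)(q_1,q_2)\cdots(q_{k-1},q_k)$ with $q_k$ accepting.
    The method of \citet{yamada} describes them by an expression $E_{q_0}$ built
    with binary union, binary concatenation, and nonempty iteration.
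    These expressions have size $2^{O(n)}$ and depth at most some $h=O(n)$.
    Let $L=2h+1$.

    \paragraph*{Guards}
    Let $g_{pq}(\tau)$ say that the input up to time $\tau$ embeds a string of
    length $L$ that leads from $p$ to $q$.
    Let $g_q(\tau)$ say that it embeds a string of length between $1$ and $L$
    that leads from the start state to $q$.
    Then the behavior outputs $x$ at time $\tau$ if and only if there are
    $\tau_0\geq1$, $k\geq 0$ and states $q_0,\ldots,q_k$, with $\tau=\tau_0+kL$
    and $q_k$ accepting, such that $g_{q_0}(\tau_0)$ and all
    $g_{q_{i-1}q_i}(\tau_0+iL)$ hold.

    By repeatedly guessing the state halfway, each guard can be written as an
    and-or formula in the last $L$ symbols, of size $n^{O(\log L)}|M|$ and depth
    $O(\log L)$.
    Symbols before time $1$ count as empty, which is harmless because $M$ is
    clean.
    We implement each use of a guard by its own tree of neurons, with chains at
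    the leaves to adjust the timing.
    For some $D_0=O(\log L)$, the value for time $\tau$ can thus be delivered at
    any fixed offset of at least $D_0$.
    Guards that are constantly true are omitted, and a neuron that requires a
    constantly false guard gets zero weights.
    Let $D=D_0+h+1$.

    \paragraph*{Network}
    Each subexpression at depth $k$ gets an entry neuron and an exit neuron.
    For the entry, firing at time $\tau+D+k$ represents input position $\tau$.
    For the exit, this position is represented by firing at time $\tau+D-k$.
    \begin{itemize}
        \item An entry feeds the entries of the children that can come first, and
            an exit is fed by the exits of the children that can come last.
        \item For a concatenation at depth $k$, a path of length $2k+2$ leads
            from the exit of the first child to the entry of the second.
            For an iteration, such a path leads from the exit of the child to its
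            own entry.
        \item For a letter $(p,q)$ at depth $k$, a path of length $L-2k\geq 1$
            leads from the entry to the exit.
            The exit also requires the guard $g_{pq}$, for the position that it
            represents.
    \end{itemize}
    Apart from guards and exits of letters, all neurons are disjunctions.
    The entry of $E_q$ is driven by $g_q$.
    The output is the disjunction of the exits of all $E_q$ and the entries of
    those $E_q$ with $q$ accepting.

    The walks from the entry to the exit of $E_q$ spell exactly the words of
    $E_q$.
    Passing a letter advances the represented position by $L$, and all other
    connections preserve it.
    So the network implements the behavior with delay $D+1$.
    Its connection graph consists of series-parallel graphs with trees attached,
    and thus has treewidth at most two.
    It has $2^{O(n)}|M|$ neurons.
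\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For the behaviors $\be_H$, the pair network of \citet{av} nests its feedback no
deeper than necessary.
Neither more neurons nor more delay can reduce the nesting, whereas inhibition
reduces it to one level.
Several questions remain.

\paragraph*{Sharper bounds}
In terms of the number $n$ of automaton states, we obtain loop depth
$\Omega(\sqrt n)$ with one input neuron, and $\Omega(n/\log n)$ for star-free
behaviors.
We do not know whether these bounds can be made linear.
We also do not know whether loop depth is unbounded when both restrictions are
imposed together.

\paragraph*{Computing loop depth}
Theorem~\ref{theo:main} determines the loop depth of one family of behaviors.
Is loop depth computable from an automaton in general?
The undecidability of definability in negation-free first-order logic
\citep{kuperberg} suggests caution.

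\paragraph*{Clocks}
Our lower bounds assume that the network has no clock that runs independently of
the input (Remark~\ref{remark:gates}).
It would be interesting to know how loop depth trades off against the period of
such a clock.

\appendix

\section{Design of the Tracks (Claim~\ref{claim:tracks})}
\label{app:tracks}

We use the existence of expanders \citep{hoory}.
There are $\eta\in(0,1]$ and undirected graphs $F_n$ of bounded degree on
$n\geq2$ vertices, in which each set $U$ of at most $n/2$ vertices has at least
$\eta|U|$ neighbors outside $U$.
Let $\varepsilon=\eta/4$.
Deleting fewer than $\varepsilon n$ vertices from $F_n$ leaves a connected piece
with more than $n/2$ vertices.
Otherwise, some union of pieces would have between $n/4$ and $n/2$ vertices, and
its at least $\eta n/4$ outside neighbors would all have been deleted.

To obtain $H_n$, replace each edge of $F_n$ by two directed paths of length
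seven, one in each direction.
This gives a track of bounded degree with $O(n)$ vertices.
The original vertices get layer $0$, and the layers count up along the paths.

Let $X$ be a set of fewer than $\varepsilon n$ vertices of $H_n$.
Replacing each path vertex in $X$ by an endpoint of its path, we see that
$H_n-X$ has a component $C(X)$ with more than $n/2$ original vertices.
This component is unique and contains a cycle.
We show $r(C(X))\geq\varepsilon n-|X|$ by downward induction on $|X|$.
If $|X|+1\geq\varepsilon n$, it suffices that $r(C(X))\geq 1$.
Otherwise, $C(X)-v$ contains $C(X\cup\{v\})$ for each $v\in C(X)$, so
\[
    r(C(X))=1+\min_v r(C(X)-v)\geq 1+(\varepsilon n-|X|-1).
\]
Taking $X=\emptyset$ gives $r(H_n)\geq\varepsilon n$.

\section{Design of the Slots (Claim~\ref{claim:slots})}
\label{app:slots}

There are $O(n)$ moves, and each is close to $O(1)$ others.
Let $\ell$ be odd.
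We assign residues modulo $\ell$ to the moves one at a time.
For the next move $f$, we exclude each value of $\slot(f)$ for which
\begin{enumerate}
    \item the value is already in use;
    \item $\slot(f)-\slot(g)$, for an assigned move $g$ close to $f$, equals the
        difference of two assigned close moves; or,
    \item $\slot(f)-\slot(g)\equiv\slot(g')-\slot(f)$, for assigned moves $g$ and
        $g'$ close to $f$.
\end{enumerate}
The set of existing differences is closed under negation, so these conditions
cover all possible coincidences.
The first two conditions exclude $O(n)$ values.
The third excludes $O(1)$ values, because $\ell$ is odd.
So some odd $\ell=O(n)$ always leaves a value available.
Finally, we add a constant to all residues so that $\slot(\iota)=1$, and
represent them in $\{1,\ldots,\ell\}$.

\end{document}
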